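# Minimal controller order for uniform hovering stabilization of multi-rotors with unknown zero-moment direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one controller can stabilize static hovering for a compact family of $n$-rotor platforms without being told which one it is flying. The platforms satisfy the decoupling assumption of Michieletto, Cenedese, Zaccarian and Franchi, and their inputs are unconstrained. Controllers are locally Lipschitz and may be time-periodic. Stability is local and uniform over the family.

Near any single platform, three controller states are enough. We prove that, for families with parallel propeller axes, the worst-case number of states is exactly $\max\{4,n-1\}$, although the control wrench has only four independent components. The lower bound is topological. The matching controller extends, with $\max\{r+3,n-1\}$ states, to every compact family whose force matrices have constant rank $r$. The rank condition cannot be dropped: for every $n\ge5$ we exhibit a two-parameter family for which no controller of any finite order exists.

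## 1 Introduction

Multi-rotor vehicles are now built with many different numbers, placements and orientations of the propellers, and some of them change shape in flight. It is therefore natural to ask how much of this geometry a hovering controller has to know.

Model-based designs use all of it. A central notion is the *zero-moment direction* [2], along which the platform can push without producing a moment. In [1] this notion leads to a controller with four states, a unit quaternion and a thrust intensity. It locally stabilizes static hovering for any known platform satisfying a rank condition. More recently, local exponential stability has been proved without that condition [3], again for known input matrices. Controllers serving many vehicles have been obtained by learning [4], [5] and by in-flight identification [6]. Their validation is empirical, and the policy in [5] is given the allocation matrix.

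On the theoretical side, the internal model principle [7] asks for one integrator per regulated output, that is, three for the position. Universal adaptive stabilizers [8] need little more than a bound on the order of some stabilizing controller, but they guarantee convergence rather than uniform stability. Oscillatory feedback can cope with unknown control directions [9], also with exponential convergence [10]. To our knowledge, no existing result forces the order of a hovering controller to grow with the number of propellers.

We determine how far the knowledge of the platform can be removed from [1]. We keep its model, with unconstrained inputs, and its assumption. We look for one locally Lipschitz, possibly time-periodic controller giving local asymptotic stability uniformly over a compact family. The results are the following.

1. If the force matrix has constant rank $r$ over the family, then $\max\{r+3,n-1\}$ states suffice. Input matrices, mass and inertia may all be unknown (Theorem 1). In particular, four states suffice for every compact family of the quadrotors covered by [1].
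2. For parallel axes, i.e., $r=1$, this number is optimal in the worst case (Theorem 2).
3. For each $n\ge5$, some compact family covered by [1] admits no controller at all (Theorem 3).

Several tools are borrowed. Generating polynomials in an unknown parameter through Lie brackets comes from ensemble control [11], and a related use of periodic feedback appears in [12]. Realizing brackets by homogeneous periodic feedback follows [13], and logarithmic phases are used in [10]. The lower bounds start from the robustness of compact attractors [14, Chap. 7], which we use as an approximate lifting property in the spirit of [15].

Section 2 fixes the notation and Section 3 describes the model. Section 4 states the problem and constructs the controller. Section 5 proves the lower bounds, and Section 6 concludes. An approximation lemma is proved in the Appendix.

## 2 Preliminaries and Notation

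The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $l_\varphi=(\cos\varphi,\sin\varphi,0)^\top$. The rotation by $\varphi$ about a unit vector $l$ is $\mathrm{Rot}(l,\varphi)$. For a matrix $A$, the $i$-th column is $A_i$ and the Moore–Penrose inverse is $A^+$. The latter is continuous on matrices of constant rank. Manifolds are smooth, Hausdorff and second countable.

We use three standard facts.

**(P1)** A compact asymptotically stable set is forward invariant and attracts one of its neighborhoods uniformly [14].

**(P2)** Let $B\subset\mathbb R^j$ be compact and convex, and let $V$ be an open ball inside $B$. Suppose that a continuous map $\mathbb S^1\times B\to\mathbb S^1\times\mathbb R^j$ is homotopic to $(\varphi,\beta)\mapsto(-2\varphi,\beta)$ through maps sending $\mathbb S^1\times\partial B$ outside $\mathbb S^1\times V$. Then its image contains $\mathbb S^1\times V$. This is the homotopy invariance of the degree [16].

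**(P3)** A locally Lipschitz map from a manifold into one of larger dimension has an image of measure zero.

Finally, $\mathcal H$ denotes the space of functions $f:\mathbb R^9\to\mathbb R$ that are smooth away from the origin and satisfy $f(e^{2\pi}y)=e^{2\pi}f(y)$. It contains the linear functions. Its elements vanish at the origin and have bounded gradients, so they are globally Lipschitz.

## 3 Dynamic Model of the Unknown Multi-Rotor

We adopt the model of [1], writing the attitude as $R\in SO(3)$:

$$
\dot p=v,\qquad m\dot v=-mge_3+RFu,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+Mu. \tag{1}
$$

Here $m>0$, the matrix $J$ is positive definite, and $u\in\mathbb R^n$ with $n\ge4$. As in [1], the inputs may have either sign.

A propeller at $p_i$ with unit axis $z_i$ contributes the columns $F_i=c_{f_i}z_i$ and $M_i=p_i\times F_i+c_{\tau_i}z_i$, where $c_{f_i}>0$ and $c_{\tau_i}\neq0$. Hence a pair $F,M\in\mathbb R^{3\times n}$ comes from a set of propellers exactly when

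$$
F_i^\top M_i\ne0,\qquad i=1,\dots,n. \tag{2}
$$

For sufficiency, take $p_i=F_i\times M_i/|F_i|^2$.

**Assumption 1** ([1]). $M(\ker F)=\mathbb R^3$.

Equivalently, $M$ has rank three and the row spaces of $F$ and $M$ meet only at zero. We call *platform* a tuple $\theta=(F,M,m,J)$ satisfying (2) and Assumption 1. Its axes are parallel when $\operatorname{rk}F=1$, which is automatic for $n=4$. Setting $A_f=F/m$ and $A_\tau=J^{-1}M$, Assumption 1 gives

$$
A:=\begin{bmatrix}A_f\\A_\tau\end{bmatrix},\qquad \operatorname{Im}A=\operatorname{Im}F\times\mathbb R^3. \tag{3}
$$

## 4 Control with Unknown Zero-moment Direction

A *controller of order $N$* has a state $\xi$ in an $N$-dimensional manifold $\Xi$ and the form

$$
u=\kappa(t,z),\qquad\dot\xi=h(t,z),\qquad z=(p,v,R,\omega,\xi). \tag{4}
$$

The maps $\kappa$ and $h$ are continuous, periodic in $t$ with some period $T$, and locally Lipschitz in $z$ uniformly in $t$. Time-invariant controllers are included. We regard $t$ modulo $T$.

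**Problem 1.** *Given a compact set $\Theta$ of platforms and a position $p_r$, find a controller (4) and a compact set $\mathcal A$ of triples $(\theta,t,z)$ such that:*

- *every $\theta\in\Theta$ occurs in $\mathcal A$;*
- *$p=p_r$ and $v=\omega=0$ on $\mathcal A$;*
- *$\mathcal A$ is asymptotically stable for (1), (4), augmented with $\dot\theta=0$, $\theta\in\Theta$, and $\dot t=1$.*

The controller may depend on $\Theta$ but not on $\theta$. For a single platform, this is the property established in [1, Theorem 1].

### 4.1 Small Families

For comparison, we record what classical integral action achieves.

**Proposition 1.** *Every platform has a neighborhood such that, for each compact $\Theta$ inside it, Problem 1 has a smooth time-invariant solution of order three.*

*Proof.* By (3) there is an equilibrium of (1) at $p_r$, with some attitude $R_0$. Let $d=R_0^\top e_3$. Add $\dot\xi=p-p_r$ and linearize, with attitude coordinate $\vartheta$ and input deviation $\tilde u$:

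$$
\dot\xi=p-p_r,\quad\dot p=v,\quad m\dot v=R_0(F\tilde u+mg\,\vartheta\times d),\quad\dot\vartheta=\omega,\quad J\dot\omega=M\tilde u .
$$

The state matrix is nilpotent. Since $d\in\operatorname{Im}F$, by (3) the right-hand side is onto as a function of state and input. The system is thus controllable, and a linear feedback, extended by a cutoff, makes the equilibrium exponentially stable. By the implicit function theorem, nearby platforms have nearby, uniformly exponentially stable equilibria. At these, $p=p_r$ and $v=\omega=0$. ◇

**Remark 1.** Finitely many such controllers cover any compact $\Theta$. Their disjoint union has order three, but it must be initialized with knowledge of $\theta$. Problem 1 asks instead for stability of $\mathcal A$ jointly in $\theta$ and $z$, which is what we mean by *uniform*. This makes hovering survive slow changes of the platform (Lemma 3), and our lower bounds depend on it.

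### 4.2 Controller Scheme

In the rest of Section 4, $\operatorname{rk}F=r$ throughout $\Theta$. By (3), $\operatorname{rk}A=r+3$. If $n=r+3$, we append a zero column to $A$, corresponding to an input that is discarded. Then $A$ has $n'=\max\{n,r+4\}$ columns and $\ker A\ne\{0\}$.

By compactness and constancy of the rank, the nonzero singular values of $A$ are bounded below by some $\varsigma>0$. Fix $\rho>g/\varsigma$ and set

$$
\Xi=\{\xi\in\mathbb R^{n'}:|\xi|=\rho\},\qquad P_\xi=I-\xi\xi^\top/\rho^2 .
$$

The state $\xi$ is a candidate hovering input. The controller measures

$$
y=(x,\nu)\in\mathbb R^9,\qquad x=R^\top(p-p_r),\qquad\nu=(w,\omega),\qquad w=R^\top v,
$$

and has the form

$$
u=\xi+a(t,\xi,y),\qquad\dot\xi=P_\xi\, b(t,\xi,y). \tag{5}
$$

We call $(a,b)$ *admissible* if each entry is a finite sum of products of a smooth $T$-periodic function of $t$, a polynomial in $\xi$, and a function of $y$ in $\mathcal H$. In that case (5) is a controller of order $n'-1$.

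### 4.3 Error Dynamics

Introduce the unmeasured force and moment mismatches

$$
\zeta=A_f\xi-gR^\top e_3,\qquad\eta=A_\tau\xi,\qquad\chi=(\zeta,\eta),
$$

and the error $\varepsilon=(y,\chi)\in\mathbb R^{15}$. Differentiating along (1) and (5) gives

$$
\begin{aligned}
\dot x&=w, & \dot w&=\zeta+A_fa, & \dot\omega&=\eta+A_\tau a,\\
\dot\zeta&=\omega\times A_f\xi+A_fP_\xi b, & \dot\eta&=A_\tau P_\xi b,
\end{aligned} \tag{6}
$$

up to the terms $-\omega\times x$, $-\omega\times w$, $-J^{-1}(\omega\times J\omega)$ and $-\omega\times\zeta$ in the first four equations. These terms are $O(|\varepsilon|^2)$. The *frozen system* is (6) without them and with $(A,\xi)$ held constant.

Let $\mathcal A=\{(\theta,t,z):\theta\in\Theta,\ \varepsilon=0\}$, and let $\mathcal K$ be the set of pairs $(A,\xi)$ occurring in $\mathcal A$. Both are compact, as are the sublevel sets of $|\varepsilon|$.

**Fact 1.** *Every $\theta\in\Theta$ occurs in $\mathcal A$, and $\operatorname{Im}(AP_\xi)=\operatorname{Im}A$ on $\mathcal K$.*

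*Proof.* Take a unit vector $d\in\operatorname{Im}F$ and an attitude with $R^\top e_3=d$. By (3), the equation $A\xi=(gd,0)$ has a solution of norm at most $g/\varsigma<\rho$. Adding a vector of $\ker A$ brings it onto $\Xi$.

On $\mathcal K$ we have $|A\xi|=g<\varsigma|\xi|$, so $\xi$ is not orthogonal to $\ker A$. Hence $\xi^\perp+\ker A=\mathbb R^{n'}$, which proves the second claim. ◇

### 4.4 Stability Analysis

We first stabilize the frozen system with gains that are allowed to depend on $A$.

**Lemma 1.** *There are continuous matrix functions $K_a,K_b$ on $\mathcal K$ such that $a=K_ay$, $b=K_by$ make the frozen system Hurwitz.*

*Proof.* On $\mathcal K$, the vector $d=A_f\xi/g$ is a unit vector in $\operatorname{Im}F$. Choose

$$
a=A^+\begin{bmatrix}-3dd^\top(x+w)\\-5\omega-d\times(5x+10w)/g\end{bmatrix},\qquad
b=(AP_\xi)^+\begin{bmatrix}-dd^\top x\\-10\omega-d\times x/g\end{bmatrix}.
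$$

By (3) and Fact 1 these gains are continuous, and $Aa$ and $AP_\xi b$ equal the two bracketed vectors. The system then splits into three parts.

The components of $(x,w,\zeta)$ along $d$ have characteristic polynomial $(s+1)^3$. Those of $(\omega,\eta)$ along $d$ have $s^2+5s+10$. The ten components orthogonal to $d$ are in linear bijection with $x_\perp$ and its first four derivatives, because

$$
\ddot x_\perp=\zeta_\perp,\qquad x_\perp^{(3)}=g\,\omega\times d,\qquad
x_\perp^{(4)}=g\,\eta\times d-5x_\perp^{(3)}-10\dot x_\perp-5x_\perp .
$$

Since $g\,\dot\eta\times d=-10x_\perp^{(3)}-x_\perp$, one more derivative gives $(\frac{d}{dt}+1)^5x_\perp=0$. ◇

The next lemma, proved in the Appendix, shows that a periodic feedback can imitate these gains without knowing $A$ and without storing an estimate of it.

**Lemma 2.** *Let $K_a,K_b$ be continuous on $\mathcal K$, and let $T,\delta>0$. There is an admissible pair $(a,b)$ of period $T$ with the following property. For all $(A,\xi)\in\mathcal K$ and all $\varepsilon(0)$, the solutions of the frozen system under $(a,b)$ and under $(K_ay,K_by)$ differ at time $T$ by at most $\delta|\varepsilon(0)|$.*

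**Theorem 1.** *Let $\Theta$ be a compact set of $n$-rotor platforms with $\operatorname{rk}F=r$. Then Problem 1 has a time-periodic solution of order $\max\{r+3,n-1\}$. Near $\mathcal A$, the errors $p-p_r$, $v$ and $\omega$ decay exponentially.*

*Proof.* By Lemma 1 and compactness, there is $T$ such that the transition matrix over time $T$ under $(K_a,K_b)$ has norm at most $1/4$ on $\mathcal K$. Apply Lemma 2 with $\delta=1/4$. The period map $\Phi_{A,\xi}$ of the frozen system then satisfies $|\Phi_{A,\xi}(\varepsilon)|\le|\varepsilon|/2$ on $\mathcal K$.

The frozen vector field is globally Lipschitz in $\varepsilon$, and its derivative with respect to $(A,\xi)$ is $O(|\varepsilon|)$. By Gronwall's inequality, $|\Phi_{A,\xi}(\varepsilon)|\le\frac23|\varepsilon|$ on a neighborhood of $\mathcal K$. By compactness, $(A,\xi)$ lies in that neighborhood whenever the true error is small enough.

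Along the true closed loop, $|\dot\xi|=O(|\varepsilon|)$, and $|\varepsilon|$ grows by at most a fixed factor over one period. Freezing $\xi$ and dropping the quadratic terms therefore changes the vector field by $O(|\varepsilon(0)|^2)$. Hence

$$
|\varepsilon(T)|\le\tfrac23|\varepsilon(0)|+O(|\varepsilon(0)|^2)\le\tfrac34|\varepsilon(0)|
$$

for small $\varepsilon(0)$, uniformly in $\theta$, $R(0)$ and $\xi(0)$. Iterating gives stability of $\mathcal A$ and exponential decay from any initial time. Fact 1 completes the proof. ◇

### 4.5 Extension

The same order suffices under an unknown constant world-frame force $f_0\neq mge_3$ and an unknown constant body-frame moment $\tau_0$, with $(f_0,\tau_0)$ in a compact set. Include them in $\theta$ and put

$$
\zeta=A_f\xi-R^\top(ge_3-f_0/m),\qquad\eta=A_\tau\xi+J^{-1}\tau_0 .
$$

Equations (6) are unchanged. Fact 1 holds for larger $\rho$, and Lemma 1 holds with $g$ replaced by $|A_f\xi|$. The rest of the proof is identical.

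## 5 Lower Bounds on the Controller Order

We now consider an arbitrary controller (4) solving Problem 1, with its own set $\mathcal A$. Write $\hat u(t,R,\xi)=\kappa(t,p_r,0,R,0,\xi)$. Since $\mathcal A$ is forward invariant and $v=\omega=0$ on it,

$$
F\hat u=mgR^\top e_3,\qquad M\hat u=0\qquad\text{on }\mathcal A. \tag{7}
$$

By forward invariance again, every $\theta_0\in\Theta$ has a state $z_0$ with $(\theta_0,0,z_0)\in\mathcal A$.

### 5.1 Slowly Varying Platforms

**Lemma 3.** *Let $(\theta_0,0,z_0)\in\mathcal A$ and $\delta>0$. Let $Y$ be a compact metric space, and let $\gamma:Y\times[0,1]\to\Theta$ be continuous with $\gamma(\cdot,0)=\theta_0$. For every large enough multiple $L$ of $T$, the closed-loop solution from $z_0$ with $\theta(t)=\gamma(\alpha,t/L)$ exists on $[0,L]$ for all $\alpha\in Y$. It is continuous in $(\alpha,t)$, stays within $\delta$ of $\mathcal A$, and satisfies (7) up to an error $\delta$.*

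*Proof.* We may take $\delta$ so small that the closed $\delta$-neighborhood of $\mathcal A$ is compact. By (P1), there are $\delta_1\in(0,\delta)$ and $T_1>0$ with the following property. Solutions with constant $\theta$ that start within $\delta_1$ of $\mathcal A$ stay within $\delta/2$, and are within $\delta_1/2$ after time $T_1$.

Over a time window of length $T_1$, the variation of $\theta(t)$ tends to zero as $L\to\infty$, uniformly in $\alpha$ and in the window. By Gronwall's inequality, for large $L$ the triple $(\theta(t),t,z(t))$ stays within $\delta_1/2$ of the one obtained by freezing $\theta$ at the start of the window. Induction over the windows gives existence and the distance bound.

Continuity follows from continuous dependence on parameters. The last claim follows, after decreasing $\delta$, from uniform continuity of the two sides of (7). ◇

### 5.2 Platforms with Parallel Axes

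Fix $m$ and $J$. Choose an orthonormal basis $E_1,\dots,E_n$ of $\mathbb R^n$ such that $E_1$ has positive entries and $E_2$ has no zero entry. Fix a small $\delta_0\in(0,1/2)$.

For $n\ge5$, the parameters of the family are $Q\in SO(3)$, $\lambda\in[-\delta_0,\delta_0]^3$, and $\mu$ in the closed unit ball of $\operatorname{span}(E_5,\dots,E_n)$. With $c=E_1/(1+\lambda_1)$, set

$$
F=mg\,Qe_3c^\top,\qquad
M=Q\begin{bmatrix}
(\mu+\sqrt{1-|\mu|^2}\,E_4-\delta_0c)^\top\\
(E_3-\lambda_3c)^\top\\
(E_2-\lambda_2c)^\top
\end{bmatrix}. \tag{8}
$$

For $n=4$, replace $\mu$ by a parameter $\lambda_4\in[-\delta_0,\delta_0]$ and the first row in the bracket by $(E_4-\lambda_4c)^\top$.

The rows in the bracket project to orthonormal vectors of $\ker F=E_1^\perp$, so Assumption 1 holds. For small $\delta_0$ the last row has no zero entry, which gives (2). Each platform also has a hovering input $E_1+O(\delta_0)$, all of whose entries are positive.

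**Theorem 2.** *For every $n\ge4$, any solution of Problem 1 for the compact family (8) has order $N\ge k:=\max\{4,n-1\}$.*

*Proof.* We show that slow changes of the platform force $k+3$ locally Lipschitz functions of $(R,\xi)$ to take all values in an open set.

*Step 1: a family of paths.* For $q\in\mathbb R^2$ with $|q|<1$, let $S(q)$ be the smallest rotation taking $e_3$ to $(q,\sqrt{1-|q|^2})$. Let $B\subset\mathbb R^{k+2}$ be the set of all $\beta=(q,\lambda,\mu)$ with $|q|\le1/2$, where $\mu$ is omitted if $n=4$. It is a product of balls and intervals centered at zero.

To each $(\varphi,\beta)\in\mathbb S^1\times B$ we associate a path of platforms made of two stages, each parametrized by $s\in[0,1]$.

- In the first stage, $\lambda=0$, $\mu=0$ and $Q=\mathrm{Rot}(l_\varphi,\pi s)\mathrm{Rot}(e_1,\pi)$. This ends at $Q=\mathrm{Rot}(e_3,2\varphi)$.
- In the second stage, the parameters are $s\lambda$, $s\mu$ and $Q=S(sq)\mathrm{Rot}(e_3,2\varphi)$.

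All paths start at the same platform, so Lemma 3 applies. Below, $o(1)$ denotes terms that tend to zero uniformly with the $\delta$ of that lemma.

*Step 2: the final attitude.* Along the paths, (7) gives $RQe_3\,(c^\top\hat u)=e_3+o(1)$. Hence

$$
c^\top\hat u=\sigma+o(1),\qquad RQe_3=\sigma e_3+o(1),\qquad\sigma\in\{1,-1\}.
$$

By continuity, $\sigma$ is the same for all paths and times. Put $\tilde R=\operatorname{diag}(1,\sigma,\sigma)R$.

Then $\tilde RQ=\mathrm{Rot}(e_3,\vartheta)+o(1)$, where $\vartheta$ is the polar angle of the horizontal part of $\tilde RQe_1$. At $t=0$ this angle is the same for all paths. It therefore has a continuous real-valued lift in $(\varphi,\beta,t)$.

On the open set $\mathcal O=\{R:e_3^\top\tilde Re_3>0\}$, the factorization $\tilde R=\mathrm{Rot}(e_3,\psi)S(\tilde q)^\top$ defines smooth coordinates $\psi\in\mathbb S^1$ and $|\tilde q|<1$. At time $L$ we have $R\in\mathcal O$ and

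$$
\psi=\vartheta-2\varphi+o(1),\qquad\tilde q=q+o(1). \tag{9}
$$

Thus $\psi$, as a function on $\mathbb S^1\times B$, is homotopic to $-2\varphi$.

*Step 3: the final input.* Put $U=\sigma\hat u(0,R,\xi)$. Define $\tilde\lambda_1=E_1^\top U-1$, and $\tilde\lambda_j=E_j^\top U$ for the other indices of $\lambda$. Let $\tilde\mu$ be the orthogonal projection of $U$ on $\operatorname{span}(E_5,\dots,E_n)$.

Since $L$ is a multiple of $T$, at time $L$ we have $c^\top U=1+o(1)$ and $MU=o(1)$. By (8),

$$
\tilde\lambda=\lambda+o(1),\qquad\mu^\top\tilde\mu=\delta_0+o(1)\ \text{ whenever }|\mu|=1. \tag{10}
$$

*Step 4: degree.* With $\tilde\beta=(\tilde q,\tilde\lambda,\tilde\mu)$, consider the locally Lipschitz map

$$
\Psi:\mathcal O\times\Xi\to\mathbb S^1\times\mathbb R^{k+2},\qquad\Psi(R,\xi)=(\psi,\tilde\beta).
$$

Let $G(\varphi,\beta)$ be the value of $(R,\xi)$ at time $L$.

If $\beta\in\partial B$, one of its blocks $\beta_i$ (that is, $q$, some $\lambda_j$, or $\mu$) lies on the boundary of its factor. By (9) and (10), for small $\delta$ the corresponding block $\tilde\beta_i$ of $\Psi\circ G$ has component at least $\delta_0/2$ along $\beta_i/|\beta_i|$. The same is true of $\beta_i$. So the segment from $\tilde\beta$ to $\beta$ avoids the open ball $V$ of radius $\delta_0/2$ about zero.

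Combining these segments with the homotopy of Step 2, we can apply (P2) to $\Psi\circ G$. The image of $\Psi$ thus contains $\mathbb S^1\times V$. By (P3), $3+N\ge k+3$. ◇

**Remark 2.** The growth with $n$ persists when the thrust axis is known. Fix $Q=I$, keep only the second stage with $q=0$, and project the final $\tilde R$ on the circle of rotations about $e_3$. By (10), the map $(\lambda,\mu)\mapsto(\tilde\lambda,\tilde\mu)$ has degree one near zero. It factors through $\mathbb S^1\times\Xi$, so $N\ge k-1$.

### 5.3 Platforms with Tilted Axes

Let $n\ge5$, and fix $m$ and $J$. Now let $E_1,\dots,E_5\in\mathbb R^n$ be linearly independent, with $E_1=(1,\dots,1)^\top$. Set

$$
M_0=[E_1\ E_2\ E_3]^\top,\qquad F_0=e_1E_4^\top+e_2E_5^\top .
$$

For $\varphi\in\mathbb S^1$ and $s\in[0,1]$, define $\theta(\varphi,s)$ by

$$
M=\mathrm{Rot}(e_3,\varphi)M_0,\qquad F=l_\varphi E_1^\top+\big((1-s)I+s\,l_\varphi l_\varphi^\top\big)F_0. \tag{11}
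$$

We take $E_4$ and $E_5$ small. Then $F_i^\top M_i$ is close to one, so (2) holds.

The row space of $F$ is spanned by $E_1+F_0^\top l_\varphi$ and, when $s<1$, by $F_0^\top l_{\varphi+\pi/2}$. These vectors are independent modulo $\operatorname{span}(E_1,E_2,E_3)$, so Assumption 1 holds. The rank of $F$ is two for $s<1$ and one for $s=1$.

**Theorem 3.** *For every $n\ge5$, Problem 1 has no solution of any finite order for the compact family (11).*

*Proof.* Suppose that a solution exists. Take $(\theta(0,0),0,z_0)\in\mathcal A$, and let $z^*(t)$ and $u^*(t)$ be the resulting trajectory and input. Its attitude $R_0$ is constant. By (7), $M_0u^*=0$, and in particular $E_1^\top u^*=0$. Hence $F_0u^*=mgR_0^\top e_3$. Since $\operatorname{Im}F_0=\operatorname{span}(e_1,e_2)$, we have $R_0^\top e_3=l_{\varphi_0}$ for some $\varphi_0$.

For $\varphi\in[\varphi_0,\varphi_0+\pi]$, consider the path that first moves the angle from $0$ to $\varphi$ with $s=0$, and then raises $s$ to one. Apply Lemma 3, let $R(\varphi)$ be the final attitude, and put

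$$
\iota(\varphi)=l_\varphi^\top R(\varphi)^\top e_3 .
$$

This function is continuous. At the end of each path $\operatorname{Im}F=\operatorname{span}(l_\varphi)$, so for small $\delta$ the approximate form of (7) gives $|\iota(\varphi)|>1/2$.

Now let $\varphi=\varphi_0$ or $\varphi=\varphi_0+\pi$. Every platform on the path satisfies $Mu^*(t)=0$ and $Fu^*(t)=mg\,l_{\varphi_0}$. So $z^*$ also solves the closed loop with the varying platform, and by uniqueness $R(\varphi)=R_0$. Therefore $\iota(\varphi_0)=1$ and $\iota(\varphi_0+\pi)=-1$. This contradicts the intermediate value theorem. ◇

**Remark 3.** Every member of (11) is stabilized by the controller of [1] once it is known. The family even has the continuous zero-moment direction $l_\varphi$. Its propellers have equal handedness, so hovering uses inputs of both signs, as [1] allows. We make no such impossibility claim for families that can hover with positive inputs.

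## 6 Conclusions

We considered local, uniform hovering stabilization of compact families of platforms by locally Lipschitz periodic controllers with unconstrained inputs. For parallel axes, the worst-case minimal order is exactly $\max\{4,n-1\}$. For the whole class of [1], it is four when $n=4$ and infinite when $n\ge5$.

Both lower bounds apply to time-invariant controllers. The construction becomes time-invariant after adding a clock on the circle, which leaves a gap of one state in that setting. The construction is an existence result: it may use large oscillating gains and large inputs in $\ker A$, and we give no estimate of its region of attraction. The exact order for ranks two and three, and the effect of input constraints, remain open.

## Appendix A. Proof of Lemma 2

Write the frozen system as $\dot\varepsilon=H\varepsilon+X$, where $H=H(A,\xi)$ and

$$
X=(Aa)\cdot\partial_\nu+(AP_\xi b)\cdot\partial_\chi .
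$$

Let $\mathcal V$ be the vector space of these fields for admissible pairs independent of $t$. Let $\mathcal L$ be the Lie algebra it generates, with $(A,\xi)$ treated as parameters. The components of a field in $\mathcal L$ are polynomials in $(A,\xi)$ with coefficients in $\mathcal H$. In particular, they do not depend on $\chi$ and are globally Lipschitz in $y$, uniformly on $\mathcal K$.

*Step 1: the gain $K_b$.* Let $C$ be a column of $AP_\xi$ and let $\pi$ be a polynomial in $(A,\xi)$. Then

$$
[\,y_jA_i\cdot\partial_\nu,\ \pi\,\nu_k\,C\cdot\partial_\chi\,]=\pi A_{ki}\,y_j\,C\cdot\partial_\chi .
$$

By induction on the degree in $A$, the field $(AP_\xi Ky)\cdot\partial_\chi$ lies in $\mathcal L$ for every polynomial matrix $K(A,\xi)$. Such matrices approximate $K_b$ uniformly on $\mathcal K$.

*Step 2: the gain $K_a$.* Identify a polynomial vector $Z(A,\xi)\in\mathbb R^6$ with the field $Z\cdot\partial_\nu$, and write $Z^{(k)}$ for its $k$-th entry. Let $\mathcal M$ be the vector space of those $Z$ such that $fZ\in\mathcal L$ for every $f\in\mathcal H$. It contains the columns of $A$.

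Let $Z,W\in\mathcal M$ and $f,h\in\mathcal H$. Let $\phi$ be smooth away from zero with $\phi(e^{2\pi}y)=\phi(y)$, so that $\phi f,\phi h\in\mathcal H$. A direct computation gives

$$
[fZ,\phi hW]-[\phi fZ,hW]=fh\,\big(d\phi(Z)\,W+d\phi(W)\,Z\big). \tag{12}
$$

With $\ell=\log|y|$, we have

$$
d\nu_k=|y|\,d\!\left(\frac{\nu_k}{|y|}\right)+\nu_k\cos\ell\;d(\sin\ell)-\nu_k\sin\ell\;d(\cos\ell).
$$

Each of the three terms has the form $h\,d\phi$. Summing (12) over them shows that, for each fixed $k$, the space $\mathcal M$ is closed under the product

$$
Z*W=Z^{(k)}W+W^{(k)}Z .
$$

In particular, $Z^{(k)}Z=\frac12Z*Z\in\mathcal M$, and

$$
3\,(Z^{(k)}Z)*W-Z*(Z*W)=2\,(Z^{(k)})^2\,W\in\mathcal M. \tag{13}
$$

Let $\mathcal R$ be the algebra of polynomials $\pi(A,\xi)$ with $\pi\mathcal M\subset\mathcal M$. It contains all polynomials in $\xi$. By (13), it contains $(Z^{(k)})^2$ for every $Z\in\mathcal M$. Applying this to $Z$, to $Z^{(k)}Z$ and to their sum gives $(Z^{(k)})^3\in\mathcal R$.

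Thus $\mathcal R$ contains the cube of every entry of $A$, and so it separates the points of $\mathcal K$. By the Stone–Weierstrass theorem, $K_a$ is a uniform limit of matrices $K$ with entries in $\mathcal R$. For each of these, $(AKy)\cdot\partial_\nu\in\mathcal L$.

By Steps 1 and 2, it remains to approximate the time-$T$ flow of $H\varepsilon+X$ for a given $X\in\mathcal L$.

*Step 3: realizing the flow.* Measure the distance between parameter-dependent maps by

$$
\sup\big\{|\Phi(\varepsilon)-\Phi'(\varepsilon)|/|\varepsilon|:\ \varepsilon\ne0,\ (A,\xi)\in\mathcal K\big\}.
$$

Finite compositions respect convergence in this distance, provided the limit maps fix zero and are uniformly Lipschitz. All the flows below have these properties.

For $X,Y\in\mathcal L$ and small $\tau>0$,

$$
\begin{aligned}
e^{\tau Y}e^{\tau X}&=e^{\tau(X+Y)}+O(\tau^2|y|),\\
e^{-\sqrt\tau Y}e^{-\sqrt\tau X}e^{\sqrt\tau Y}e^{\sqrt\tau X}&=e^{\tau[X,Y]}+O(\tau^{3/2}|y|).
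\end{aligned}
$$

Indeed, these are the usual Taylor estimates on the compact set $1\le|y|\le e^{2\pi}$, $\chi=0$, near which the fields are smooth. They extend to all $y\ne0$ by dilation and by translation in $\chi$. Points with $y=0$ are fixed by all these flows.

The flows on the right have Lipschitz constant $1+O(\tau)$. Iterating $O(1/\tau)$ times therefore produces a total error that vanishes with $\tau$. By induction on sums and brackets, every flow map of a field in $\mathcal L$ is a limit of finite compositions of flow maps of fields in $\mathcal V$.

Next, for $X\in\mathcal L$,

$$
\big(e^{TH/j}e^{TX/j}\big)^j\to e^{T(H+X)}\qquad\text{as }j\to\infty .
$$

This holds because the fields are globally Lipschitz, so one step of either side agrees with the Euler step up to $O(|\varepsilon|/j^2)$. The target flow is therefore approximated by a finite composition of drift flows, of total duration $T$, and maps $e^{X_i}$ with $X_i\in\mathcal V$.

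Finally, replace each $e^{X_i}$ by the flow of $H\varepsilon+\varpi_i(t)X_i$ over an interval of length $\tau$. Here $\varpi_i\ge0$ is smooth, is supported inside that interval, and has integral one. Shorten the drift intervals so that the total duration remains $T$. By Gronwall's inequality, the composition changes by $O(\tau)$.

Extend $\sum_i\varpi_i(t)X_i$ periodically. It comes from an admissible pair $(a,b)$, which has the required property for small $\tau$. ◇
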